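# Sampling Orbits of Graph Automorphism Groups with Many Values or No Near-Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly random orbit of assignments is the proposal that lets a lifted Markov chain jump between orbits. For general permutation groups, approximately counting these orbits is #BIS-hard for every number $k\ge2$ of values. We show that automorphism groups of colored graphs, which describe the symmetries of pairwise models, behave differently.

Suppose any two vertices of the same color are distinguished by at least $r$ vertices, and $r\log k$ exceeds an absolute constant. Then a uniformly random orbit can be sampled exactly in expected polynomial time, without computing the group. The number of orbits times the order of the group also has a deterministic fully polynomial approximation scheme.

The condition holds for **all** graphs once $k$ exceeds an absolute constant, and approximate orbit counting is then equivalent to graph isomorphism. For $k=2$ it holds for graphs without near-twins. The binary case with near-twins remains open.

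## 1 Introduction

Niepert [18] proposed to compute the symmetries of a graphical model as automorphisms of a colored graph and to let a Markov chain move freely inside each orbit. That work avoids handling the set of orbits itself, pointing out that counting orbits is #P-hard [9]. To move between orbits, Holtzen, Millstein and Van den Broeck [14] proposed a uniformly random orbit at each step. Their mixing bound assumes that this proposal is available. They approximate it with Jerrum's Burnside process [15], which converges slowly for some groups [10]. Moreover, approximate orbit counting is #BIS-hard for every fixed number $k\ge2$ of values [11].

These negative results allow arbitrary permutation groups. The symmetries of a pairwise model form the automorphism group of a colored graph *on the variables themselves*. We ask whether that makes orbits easier to sample.

Our main result, Theorem 4.1, shows that it does whenever $r\log k\ge C$. Here $C$ is an absolute constant, and any two equally colored vertices are told apart by at least $r$ vertices. We obtain an exact sampler with polynomial expected running time, and a deterministic approximation scheme for the number of orbits once the group order is known. Since $r=2$ is always valid, the result covers all graphs for $k\ge2^{C/2}$. This threshold does not depend on the size, the degree or the group of the graph.

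The proof rests on a structural theorem. After refining the colors, a graph can have too many small automorphisms near a vertex only if it contains a large *bundle* of small pieces, all attached to the rest in the same way. We sum over bundles exactly with Pólya's method. The remaining automorphisms decompose into components whose total weight decays exponentially with their size, and a recursive rejection sampler handles these.

## 2 Background and Related Work

We first fix notation for groups and colored graphs and then review earlier work. Logarithms are to base two.

### 2.1 Groups and Orbits

A permutation group $G$ on a set $V$ of size $n$ acts on the assignments $x\in[k]^V$. Let $m$ be the number of orbits of this action. We write $c(g)$ for the number of cycles of $g$, including fixed points, and $\operatorname{supp}(g)$ for the set of moved points. Burnside's lemma gives

$$Z_k:=\sum_{g\in G}k^{c(g)}=|G|\,m.$$

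More generally, if $g$ normalizes a group $N$, then $g$ fixes exactly $|N|^{-1}\sum_{a\in N}k^{c(ga)}$ orbits of $N$.

The *uniform orbit distribution* selects a uniform orbit and then a uniform element of it. It gives $x$ the probability $|G_x|/Z_k$, where $G_x$ is the stabilizer. To sample from it, it suffices to draw $g$ with probability $k^{c(g)}/Z_k$ and give each cycle of $g$ an independent uniform value.

### 2.2 Colored Graphs

A *colored graph* $X=(V,\chi)$ assigns a color to each ordered pair of vertices. We assume that $\chi(u,v)$ determines $\chi(v,u)$ and whether $u=v$. Ordinary graphs are a special case. A pairwise model is encoded by using its potential tables as colors. A *fiber* is the set of vertices with a given color $\chi(u,u)$.

The *distinguishing set* and the *distance* of two vertices are

$$D(u,v)=\{w:\chi(w,u)\ne\chi(w,v)\},\qquad d(u,v)=|D(u,v)|.$$

If $u\ne v$, then $u,v\in D(u,v)$. For all vertices and every automorphism $g$,

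$$D(u,x)\subseteq D(u,v)\cup D(v,x),\qquad D(u,g(u))\subseteq\operatorname{supp}(g).\tag{1}$$

We call $X$ *$r$-separated* if distinct vertices of a fiber have distance at least $r$. Every colored graph is 2-separated. By *near-twins* we mean distinct vertices of a fiber at distance below the constant $C$.

A colored graph is *coherent* if the number of $w$ with prescribed colors $\chi(u,w)$ and $\chi(w,v)$ depends only on $\chi(u,v)$. The Weisfeiler–Leman algorithm [21] computes, in polynomial time, a coherent refinement with the same automorphisms. Refinement can only increase distances.

Define the *valency* $\operatorname{val}(u,w)=|\{w':\chi(u,w')=\chi(u,w)\}|$. In a coherent graph, the distance and valency of a pair depend only on its color, and

$$\operatorname{val}(u,x)\le\operatorname{val}(u,w)\operatorname{val}(w,x).$$

### 2.3 Sampling and Counting Orbits

Efficient samplers are known for particular structures, such as unlabeled graphs [8, 24] and classes with a recursive decomposition [6]. Rapid mixing of the Burnside process has likewise been proved for particular groups; see [15], and [16] for recent work. We know of no earlier polynomial-time sampler for arbitrary graph automorphism groups at any fixed $k\ge2$.

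Several of our tools have precedents:

- Babai [3] used distinguishing sets and random individualization to bound the orders of primitive groups.
- Parameterized algorithms for isomorphisms and automorphisms of small support appear in [20, 2].
- Encoding a solution in a random order goes back to [19].
- Our last step treats a polymer gas [12, 13] by recursive perfect sampling, in the spirit of [1, 5], and by truncating a recursion, as in [22].

What we add is a uniform exponential bound on local automorphisms, and a reduction that removes its only obstruction.

## 3 Local Symmetries in Colored Graphs

We begin with the two kinds of symmetry that an algorithm has to handle.

**Example 3.1.** In a complete graph, each vertex is moved by $n-1$ transpositions. No expansion in the number of moved vertices can converge uniformly in $n$, but $Z_k$ has a product formula.

Now take a graph $H$ without isolated vertices, and create four vertices $(e,\sigma)$, $\sigma\in\{0,1\}^e$, for each edge $e$. Color the pair $(e,\sigma),(e',\sigma')$ by $e$, $e'$ and the set of common endpoints where $\sigma$ and $\sigma'$ agree. The automorphism group is $\mathbb Z_2^{V(H)}$, and $Z_k$ is the partition function on $H$ with interaction matrix $\left(\begin{smallmatrix}k^4&k^2\\k^2&k^2\end{smallmatrix}\right)$. This matrix is positive and has rank two. Exact computation of $Z_k$ is therefore #P-hard for every fixed $k\ge2$ [7].

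For the rest of this section, $Y$ is coherent and $r_0$-separated, where $r_0$ is a sufficiently large absolute constant. A pair of distinct vertices in one fiber is *crowded* if $\operatorname{val}(u,v)\ge d(u,v)^4$, and *uncrowded* otherwise. This depends only on the color of the pair.

**Lemma 3.2.**

*(a) A vertex has at most $\Delta^4+2\Delta$ uncrowded partners at distance at most $\Delta$.*

*(b) A crowded color $c$ of distance $r$ is symmetric. Each vertex $u$ of its fiber lies in a set $K(u)$ of size $h=r/2$ such that:*

- *(i) for $w\in K(u)$, we have $\operatorname{val}(x,w)\le h$ if $x\in K(u)$, and $\operatorname{val}(x,w)>2h^3$ otherwise;*
- *(ii) if $\chi(u,v)=c$, then $D(u,v)$ is the disjoint union of $K(u)$ and $K(v)$;*
- *(iii) if $v,v'$ lie in one component of the graph formed by $c$, then $D(v,v')\subseteq K(v)\cup K(v')$.*

The proof is in Appendix A. We call the sets $K(u)$ *pieces*. Each has at least $r_0/2$ vertices. By (i), a piece $K$ equals $\{x:\operatorname{val}(x,w)\le|K|\}$ for every $w\in K$. So pieces are computable in polynomial time and are permuted by automorphisms. Statement (i) and coherence also give:

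- **(P1)** Two distinct pieces that meet are nested, and the larger has at least twice the size.
- **(P2)** If $w\in K$ and $w'$ is in the fiber of $w$, then $w'$ lies in a piece $K'$ of size $|K|$ that meets the same fibers as $K$. If $K'\ne K$, then $K\cup K'\subseteq D(w,w')$.

An *anchor* of $K$ is a vertex of $K$ with no crowded partner at distance $2|K|$. A piece without anchors is *loose*. For instance, in a disjoint union of very many copies of a connected graph, the copies are loose pieces. The next lemma, also proved in Appendix A, describes loose pieces in general.

**Lemma 3.3.** *The loose pieces of size $h$ can be grouped into* bundles *of at least $16h^3$ pieces, and each bundle can be partitioned into* strands, *such that:*

- *(a) every strand lies in a fiber and meets every piece of its bundle;*
- *(b) two vertices of a strand are distinguished only by vertices of their own pieces;*
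- *(c) the color between vertices in different pieces of a bundle depends only on their strands.*

*Bundles and strands are computable in polynomial time and are permuted by automorphisms.*

Now fix a partition of $Y$ into *cells*. A set $S$ is *closed* under an automorphism $g$ if it is a union of cells and contains $D(u,g(u))$ and $D(u,g^{-1}(u))$ for all $u\in S$. In that case $g(S)=S$. Also $g|_S$, extended by the identity, is an automorphism, because no outside vertex distinguishes $u\in S$ from $g(u)$.

We can now state the structural theorem. Its proof is in Appendix B.

**Theorem 3.4.** *Let $L\ge r_0\log|Y|$, and suppose $Y$ has no loose piece of size at most $\min(L,s/2)$. Let $M_0$ be a nonempty union of cells. Consider the automorphisms $g$ for which the smallest closed set $S\supseteq M_0$ has size $s$. They have at most $2^{s/10}$ distinct restrictions $g|_S$, and these can be listed in time $2^{s/10}\operatorname{poly}(|Y|)$.*

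## 4 Sampling Orbits

We turn to the main result, with $G=\operatorname{Aut}(X)$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Given an $r$-separated colored graph $X$ on $n$ vertices and an integer $k\ge2$ with $r\log k\ge C$, one can*

- *(a) sample exactly from the uniform orbit distribution on $[k]^V$ in expected time $\operatorname{poly}(n,\log k)$;*
- *(b) compute $Z_k=|G|\,m$ within a factor $1\pm\varepsilon$, deterministically, in time $\operatorname{poly}(n,\log k,1/\varepsilon)$.*

*Neither algorithm needs $G$ as input.*

### 4.1 Removing Bundles

We replace $X$ by a graph $Y$ in which bundles have been collapsed. The number of vertices that represent a collapsed part records how unlikely that part is to be moved.

A *summary* of $X$ consists of a partition of $V$ into *cells*, a refinement into *classes*, a set of *admissible* bijections between cells, and a coherent $r_0$-separated graph $Y$. If a cell $U$ has $a$ classes, then $Y$ has $\omega\ge a$ copies $(Q,1),\dots,(Q,\omega)$ of each of its classes $Q$. These $a\omega$ vertices form the cell $\bar U$ of $Y$. We require:

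- **(S1)** The color of $((Q,i),(Q',i'))$ determines $i$, $i'$, whether $Q=Q'$, and whether the classes share a cell. If they do not, $\chi_X$ is constant on $Q\times Q'$ and the color determines that constant.
- **(S2)** Admissible bijections preserve $\chi_X$, map classes onto classes, and are closed under composition and inversion. Every automorphism of $X$ is admissible on each cell and induces an automorphism of $Y$.
- **(S3)** Let $N_U$ be the group of admissible permutations of $U$ that preserve every class, and call its orbits on $[k]^U$ the *types* of $U$. There are at least $2^{|\bar U|}$ types. An admissible permutation of $U$ outside $N_U$ fixes at most a fraction $2^{-|\bar U|}$ of them.

A *lift* of $\gamma\in\operatorname{Aut}(Y)$ is a permutation of $V$ that is admissible on every cell and moves the classes as $\gamma$ does. By (S1) and (S2), the lifts of all $\gamma$ are exactly the elements of $G$. Let $W(\gamma)$ be the sum of $k^{c(g)}$ over the lifts $g$ of $\gamma$, which may be zero. Then $Z_k=\sum_\gamma W(\gamma)$.

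**Lemma 4.2.** *Let $r\log k\ge2r_0$ and $L=r_0\lceil\log(r_0n)\rceil$. In polynomial time one can construct a summary with $|Y|\le r_0n$ and no loose piece of size at most $L$. For any given $\gamma$, one can then compute $W(\gamma)$ in polynomial time. If it is nonzero, one can draw a lift $g$ with probability $k^{c(g)}/W(\gamma)$ in expected polynomial time.*

The proof is in Appendix C. Both there and below we use the following *cycle rule*. Suppose blocks $B_1,\dots,B_\ell$ are permuted cyclically, and the map at each step ranges over a coset of $\nu$ bijections. The cycles of the whole map correspond to those of its return map on $B_1$. Once the first $\ell-1$ maps are chosen, the last map and the return map determine each other. So the sum of $k^{c(\cdot)}$ over all choices is $\nu^{\ell-1}$ times the sum over return maps.

### 4.2 Proof of Theorem 4.1

Take $C=2r_0$ and the summary of Lemma 4.2. Put $\operatorname{wt}(\gamma)=W(\gamma)/W(\mathrm{id})$. The *cells of $\gamma$* are those it does not fix pointwise, and its *size* is the number of vertices of $Y$ in them.

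**Weights.** Suppose $\gamma$ has a lift. By the cycle rule and Burnside's lemma, a cycle of $\ell$ cells, each with $M$ types, contributes the factor $F/M^\ell$ to $\operatorname{wt}(\gamma)$. Here $F$ counts the types fixed by the return map. For $\ell\ge2$ the factor is at most $M^{-\ell/2}$. Together with (S3), this shows that an automorphism of size $s$ has weight at most $2^{-s/2}$.

**Components.** If $S$ is closed under $\gamma$, then $\gamma(\gamma|_S)^{-1}$ is an automorphism supported outside $S$. By (1), the complement of $S$ is closed too. The minimal nonempty closed sets therefore partition $Y$. Each is either a single cell fixed pointwise or a union of cells of $\gamma$.

Call $\gamma$ *connected* if exactly one of these sets is of the second kind. Automorphisms correspond bijectively to sets of connected automorphisms with disjoint cells, and weights multiply. A connected automorphism has size at least $r_0$ by (1). Theorem 3.4 now gives, for every cell $U$,

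$$\sum_{\substack{\gamma\text{ connected, of size }s\\ U\text{ a cell of }\gamma}}\operatorname{wt}(\gamma)\le2^{-2s/5}.\tag{2}$$

We may assume $\sum_{s\ge r_0}s2^{-s/10}\le1/2$.

For a set $R$ of cells, let $\Xi(R)$ be the total weight of the automorphisms whose cells lie in $R$. For $U\in R$ put $p(R,U)=\Xi(R\setminus\{U\})/\Xi(R)$. Splitting by the component that contains $U$ gives

$$\frac1{p(R,U)}=1+\sum_\gamma\operatorname{wt}(\gamma)\prod_{i=2}^q p\bigl(R\setminus\{U_1,\dots,U_{i-1}\},U_i\bigr).\tag{3}$$

The sum runs over connected $\gamma$ with cells $U=U_1,\dots,U_q\in R$.

**(a) Sampling.** The procedure $\mathrm{Draw}(R,U)$ repeats the following trial until it returns.

1. With probability $1/2$, return *trivial*.
2. Otherwise choose a size $s\ge r_0$ with probability $2^{-2s/5}$. List the automorphisms in (2), and choose $\gamma$ with probability $2^{2s/5}\operatorname{wt}(\gamma)$. Restart if nothing was chosen or if $\gamma$ has a cell outside $R$.
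3. For $i=2,\dots,q$, independently call $\mathrm{Draw}(R\setminus\{U_1,\dots,U_{i-1}\},U_i)$. Return $\gamma$ if all calls return *trivial*, and restart otherwise.

By induction on $|R|$, a trial returns each outcome with probability half of its term in (3). Hence Draw samples the component at $U$ with exactly the right law.

The expected number of trials is at most two. If recursive calls take expected time at most $T$, this call takes expected time at most

$$\operatorname{poly}(n,\log k)\Bigl(1+\sum_{s\ge r_0}2^{s/10-2s/5}\Bigr)+T\sum_{s\ge r_0}s2^{-2s/5}\le\operatorname{poly}(n,\log k)+T/2.$$

So every call takes polynomial expected time.

Start with all cells. Call Draw on the first remaining cell, delete that cell or the cells of the returned automorphism, and continue. The product $\gamma$ of the outputs has probability $W(\gamma)/Z_k$. Draw a lift by Lemma 4.2 and give its cycles independent uniform values.

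**(b) Counting.** For $t\ge0$, define $p_t$ by (3), keeping only sizes $s\le t$ and using $p_{t-s}$ inside the products. All values lie in $[0,1]$, and $x\mapsto1/(1+x)$ is 1-Lipschitz on $x\ge0$. We claim $|p_t-p|\le2^{-t/5}$. By induction and (2),

$$|p_t-p|\le\sum_{s\ge r_0}2^{-2s/5}\,s\,2^{-(t-s)/5}\le\tfrac12\,2^{-t/5}.$$

The terms with $s>t$ cover the omitted automorphisms. The spare factor allows rounding to $t+2$ bits.

The number of calls satisfies $A(t)\le1+\sum_{r_0\le s\le t}s2^{s/10}A(t-s)$, so $A(t)\le2\cdot2^{t/5}$. Finally, $W(\mathrm{id})/Z_k$ is a product of at most $|Y|$ values $p(R,U)$, each at least $1/2$. Taking $t=5\log(|Y|/\varepsilon)+O(1)$ completes the proof. $\square$

### 4.3 Consequences

For large $k$, Theorem 4.1 determines the complexity of approximate orbit counting.

**Corollary 4.3.** *Fix $k\ge2^{C/2}$. Given a graph and generators of its automorphism group, the number of orbits on $[k]^V$ has a deterministic fully polynomial approximation scheme. Given only the graph, approximating this number within $1\pm1/20$ is polynomial-time Turing equivalent to graph isomorphism.*

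*Proof.* The order $|G|$ is computable in polynomial time from generators, or with an isomorphism oracle [17], and $m=Z_k/|G|$.

Conversely, an estimate of $m$ and Theorem 4.1(b) give $|G|$ within a factor $1.07$. For connected graphs $X$ and $X'$, the ratio $|\operatorname{Aut}(X\sqcup X')|/(|\operatorname{Aut}X|\,|\operatorname{Aut}X'|)$ is 2 if they are isomorphic and 1 otherwise. Since $1.07^3<\sqrt2$, the estimates decide which. $\square$

The next consequence concerns binary variables on the edges of a graph. For complete graphs it is the problem of sampling unlabeled graphs [8, 24].

**Corollary 4.4.** *For a graph $H$ of minimum degree at least $C+2$, a uniformly random $\operatorname{Aut}(H)$-orbit of spanning subgraphs can be sampled exactly in expected polynomial time.*

*Proof.* For distinct edges $e,f$, choose an endpoint $a$ of $e$ outside $f$. All but two edges at $a$ are disjoint from $f$, so the line graph is $C$-separated. Every component of $H$ has more than four vertices. By Whitney's theorem [23], the automorphisms of the line graph are then exactly those induced by $H$. Apply Theorem 4.1 with $k=2$. $\square$

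Finally, consider a pairwise model whose colored graph satisfies $r\log k\ge C$. The proposal of orbit-jump MCMC can now be drawn exactly in expected polynomial time. The bound $(1-1/m)^t$ on the total variation distance after $t$ steps [14, Theorem 5.2] then holds with no assumption about the Burnside process. The acceptance step still needs orbit sizes, which [14] obtains from a graph isomorphism tool.

## 5 Discussion

For every sufficiently large fixed $k$, approximate orbit counting from generators is #BIS-hard for general permutation groups, but takes polynomial time for automorphism groups of graphs. The difference comes from (1) and its converse for closed sets. In a graph, moving a vertex forces an explicit set of vertices to move, and an automorphism can be cut off as soon as nothing more is forced.

The result has three limitations. The constant $C$ and the degree of the polynomial are very large, so the algorithm is not practical as it stands. Factors on three or more variables are not covered. Most importantly, we have not settled small $k$ for graphs with near-twins. Whether Theorem 4.1 holds for all graphs with $k=2$ is the main remaining question.

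## A Proofs of Lemmas 3.2 and 3.3

**Lemma 3.2(a).** Let $B$ be a nonempty set of vertices $v\ne u$ with $d(u,v)\le\Delta$. If $v'\notin D(u,v)$ and $v\notin D(u,v')$, then $\chi(u,v')=\chi(v,v')=\chi(v,u)$.

By averaging, some $v\in B$ lies in $D(u,v')$ for at most $\Delta$ vertices $v'\in B$. So all but at most $2\Delta$ vertices $v'\in B$ have the same color $\chi(u,v')=\chi(v,u)$. If $B$ consists of uncrowded partners of $u$, this gives $|B|\le\Delta^4+2\Delta$.

**Lemma 3.2(b).** Let $\Gamma(u)=\{v:\chi(u,v)=c\}$ and $b=|\Gamma(u)|\ge r^4$. The preceding argument with $B=\Gamma(u)$ shows that $c$ is symmetric. Let $Q$ be the component of $u$ in the graph formed by $c$.

*Step 1: $Q$ is almost a clique.* Vertices joined by a path of length $j$ have neighborhoods with symmetric difference at most $jr$. Since $3r<2b$, the ends of a path of length three have a common neighbor. So $Q$ has diameter at most two, and $|\Gamma(u)\cap\Gamma(v)|\ge b-r$ for all $v\in Q$. These intersection sizes sum to $b^2$. Hence $|Q|\le b^2/(b-r)\le b+2r$.

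*Step 2: a gap.* For any vertex $w$, let $A(w,u)=\{v\in Q:\chi(w,v)=\chi(w,u)\}$. By coherence, the sizes of $A(w,u)$ and $A(w,u)\cap\Gamma(u)$ depend only on $\chi(w,u)$. We claim that

$$|A(w,u)|\le2r\quad\text{or}\quad|A(w,u)|>|Q|/2.$$

Suppose this fails for $A=A(w,u)$. For $v\in Q$ put $W_v=\{w':\chi(w',v)=\chi(w,u)\}$. These sets have a common size $\mu$. The sets of two adjacent vertices meet in a common number $\lambda$ of elements, and $\mu-\lambda\le r$.

Double counting gives $\lambda b=\mu|A\cap\Gamma(u)|$. Since $|A|>2r$, we have $\lambda\ge1$. Since $|A|\le3b/4$, we have $\lambda\le3\mu/4$. Therefore $\mu\le4r$ and $|A|\ge b/(4r)$, and

$$\Bigl|\bigcup_{v\in Q}W_v\Bigr|=\frac{\mu|Q|}{|A|}\le32r^2.$$

By Step 1, a greedy choice finds a clique of size at least $b/(2r)\ge r^3/2$ in $Q$. The indicator vectors of its sets $W_v$ have the nonsingular Gram matrix $(\mu-\lambda)I+\lambda J$. So $r^3/2\le32r^2$, which is false for $r\ge r_0>64$.

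*Step 3: the pieces.* Define $K(u)=\{w:|A(w,u)|\le2r\}$. It contains $u$. Each of its elements distinguishes $u$ from at least $b-2r$ neighbors, so $|K(u)|\le rb/(b-2r)<r+1$. We next show that

$$w\in K(u)\ \text{ and }\ \operatorname{val}(x,w)\le r^3/4\quad\Longrightarrow\quad x\in K(u).\tag{4}$$

By coherence, each $v\in A(x,u)$ has a vertex $w'$ with $\chi(x,w')=\chi(x,w)$ and $\chi(w',v)=\chi(w,u)$. Each such $w'$ serves at most $2r$ vertices $v\in Q$. Thus $|A(x,u)|\le r^4/2\le|Q|/2$, and Step 2 gives (4).

Let $w\in K(u)$. Membership depends only on $\chi(w,u)$, so $\operatorname{val}(u,w)\le r$. Every $u'$ with $\chi(w,u')=\chi(w,u)$ then has $\operatorname{val}(u',w)\le r$, and lies in $K(u)$ by (4). Hence $\operatorname{val}(w,u)\le r$.

It follows that all pairs in $K(u)$ have valency at most $r^2$. If $x,w\in K(u)$ and $\chi(x,w')=\chi(x,w)$, then $\operatorname{val}(w',x)\le r^2$, so $w'\in K(u)$ by (4). Therefore $\operatorname{val}(x,w)\le|K(u)|$. In particular, $K(u)=\{x:\operatorname{val}(x,w)\le r\}$ for every $w\in K(u)$.

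If $v,v'\in Q$ and $x\notin K(v)\cup K(v')$, then $A(x,v)$ and $A(x,v')$ each contain more than half of $Q$. They intersect, which proves (iii).

If $v\in\Gamma(u)$, then $\operatorname{val}(v,u)=b>r$, so $K(u)$ and $K(v)$ are distinct and hence disjoint. Each $x\in K(u)$ has $\operatorname{val}(x,u)\le r<\operatorname{val}(x,v)$ and so lies in $D(u,v)$. The same holds for $K(v)$, which proves (ii). The two pieces have equal size by coherence, so $|K(u)|=r/2$. With (4), this proves (i). $\square$

**Lemma 3.3.** For each fiber that meets a loose piece of size $h$, choose a crowded color of distance $2h$. The strands are the components of these colors. Write $Q(u)$ for the strand of $u$. By (P2), all pieces of size $h$ that meet a strand are loose. Part (b) is Lemma 3.2(b)(iii).

Let $u,w$ lie in a loose piece $K$. Let $w'$ be a neighbor of $w$ in its strand, with piece $K'$. Choose a neighbor $v$ of $u$ outside $K\cup K'$. Then $\chi(v,w)=\chi(v,w')$. By coherence, this color determines whether the piece of the second vertex contains a neighbor of $v$. The piece $K$ does, so $K'$ does too, and $K'$ meets $Q(u)$.

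Repeating this along paths shows that every piece meeting $Q(w)$ meets $Q(u)$. By symmetry, the two strands meet the same pieces. These pieces form a bundle, and there are at least $(2h)^4/h=16h^3$ of them. This proves (a).

For (c), let $x,x'$ share a strand and $w,w'$ share a strand, where both $(x,w)$ and $(x',w')$ join different pieces. Choose $w''\in Q(w)$ outside the pieces of $x$ and $x'$. By (b),

$$\chi(x,w)=\chi(x,w'')=\chi(x',w'')=\chi(x',w').$$

The construction uses only colors, so it is invariant under automorphisms. $\square$

## B Proof of Theorem 3.4

We describe $g|_S$ by a sequence of positive integers with a small product. The decoder knows $Y$, its cells and $M_0$. Ties are broken by a fixed order of the vertices.

Give every vertex an independent random *level* with $\Pr[\ell(v)\ge j]=\eta^j$ for $j\ge0$, where $\eta=1/500$.

### The encoding

The decoder maintains a set $M\subseteq S$, initially $M_0$, and separate lists of known values of $g$ and of $g^{-1}$. We send $\ell(v)+1$ for each $v\in M_0$, and for every other vertex when it enters $M$.

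In each round, choose $u\in M$ of maximal level such that $f(u)$ is unknown for some $f\in\{g,g^{-1}\}$. Call a piece *open* if $f$ moves it to another piece and $f$ is known on none of its vertices. If a piece $P$ is known not to be open, the decoder can find $f(P)$: it uses a known value on $P$ if there is one, and otherwise $f(P)=P$.

For a vertex $z\in P$, the *candidates* are the vertices $v\in f(P)$ in the fiber of $z$ such that

$$\chi(w,v)=\chi(f^{-1}(w),z)\quad\text{whenever }f^{-1}(w)\text{ is known}.$$

They include $f(z)$. We sort them by increasing $|D(z,v)\setminus M|$. There are three cases.

1. *No open piece contains $u$.* Send 1. Let $z=u$, and let $P$ be the smallest piece containing $u$, or all of $Y$ if there is none. Send the rank of $f(z)$ among the candidates.
2. *The largest open piece $K\ni u$ has size at most $L$.* Send $|K|$. Let $z$ be the first anchor of $K$, and let $P$ be the smallest piece strictly containing $K$, or all of $Y$. Keep only the first candidate from each piece of size $|K|$. Send the rank of the one in $f(K)$, and then the position of $f(z)$ within $f(K)$.
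3. *The largest open piece $K\ni u$ has size greater than $L$.* Send $|K|$, let $z=u$, and send the index of $f(z)$ in $Y$.

In Cases 2 and 3, (P2) gives $K\sqcup f(K)\subseteq D(u,f(u))\subseteq S$. So $|K|\le s/2$, and the anchor in Case 2 exists by hypothesis.

At the end of the round, record $y=f(z)$ and add to $M$ all cells that meet $D(z,y)$. Each round determines a new value on $S$, so there are at most $2s$ rounds. At termination $M$ is closed and therefore equals $S$. At most $7s$ integers are sent.

### Bounding a rank

Consider Case 1 or 2, and put $\rho=|D(z,y)\setminus M|$ at the start of the round. Let $v$ be a candidate that precedes the one whose rank is sent.

The pair $(y,v)$ is uncrowded. Otherwise Lemma 3.2(b)(ii) gives a piece $K_1$ of size $d(y,v)/2$ that contains $y$ but not $v$.

- In Case 1, $K_1\supseteq f(P)\ni v$, a contradiction.
- In Case 2, (P2) gives $|K_1|\ge|K|$. Equality is impossible because $y$ is an anchor of $f(K)$. So again $K_1\supseteq f(P)\ni v$.

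By (1) and the sorting, $|D(y,v)\setminus M|\le2\rho$. If $w\in M$ has level above $\ell(u)$, then $f^{-1}(w)$ is known, so $w\notin D(y,v)$. Hence

$$D(y,v)\text{ has at most }2\rho\text{ vertices of level above }\ell(u).\tag{5}$$

Let $J(d)$ be the largest integer $j$ with $\eta^j\ge d^{-1/4}$. Call an uncrowded pair at distance $d$ *unlucky* if its distinguishing set has fewer than $\sqrt d$ vertices of level at least $J(d)$. The expected number of such vertices is at least $d^{3/4}$. By Chernoff's bound, the pair is unlucky with probability at most $\exp(-d^{3/4}/8)$. Let $R(y)$ be the largest distance of an unlucky pair at $y$, or 0 if there is none.

Write $d=d(y,v)$. By (5), we have $d\le R(y)$, or $J(d)\le\ell(u)$, or $\sqrt d\le2\rho$. Thus

$$r_0\le d\le\max\{R(y),\ \eta^{-4(\ell(u)+1)},\ 4\rho^2\}.$$

Put $\Lambda(x)=\log x$ for $x\ge r_0$, and $\Lambda(x)=0$ otherwise. If the maximum is below $r_0$, no such $v$ exists and the rank is 1. In either case Lemma 3.2(a) gives

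$$\log(\text{rank})\le5\bigl[\Lambda(R(y))+\Lambda(\eta^{-4(\ell(u)+1)})+\Lambda(4\rho^2)\bigr].\tag{6}$$

### Summing over the rounds

We bound the expected sum of the logarithms of all integers sent. Below, $o(1)$ tends to zero as $r_0\to\infty$, uniformly in $Y$, $g$ and $s$.

By (P1), $S$ contains at most $s/2^i$ pieces with size in $[2^i,2^{i+1})$. Therefore $\sum_{K\subseteq S}\log|K|=o(1)s$, and $O(s/L)$ pieces in $S$ are larger than $L$. Each piece plays the role of $K$ at most twice. The contributions are as follows.

- Levels contribute at most $s\eta/(1-\eta)$.
- Sizes and positions contribute at most $4\sum_K\log|K|=o(1)s$.
- Indices in Case 3 contribute $O(s\log|Y|/L)=o(1)s$.
- For the first term of (6), each $y\in S$ occurs at most twice, and $\mathbf E\,\Lambda(R(y))\le\sum_{d\ge r_0}d^5e^{-d^{3/4}/8}\log d=o(1)$.
- For the second term in Case 1, each $u$ occurs at most twice, and $\mathbf E\,\Lambda(\eta^{-4(\ell(u)+1)})=o(1)$. In Case 2 we use $\ell(u)\le\max_{x\in K}\ell(x)$, whose expectation is $O(\log|K|)$.
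- For the third term, $\Lambda(4\rho^2)\le o(1)\rho$. The values $\rho$ sum to at most $s$, because $M$ grows by at least $\rho$ in each round.

For large $r_0$ the expected total is at most $s/200$. So some choice of levels yields a sequence with product at most $2^{s/200}$. Pad it with ones to length $7s$. The number of such sequences is at most

$$2^{10s/200}\Bigl(\sum_{x\ge1}x^{-10}\Bigr)^{7s}\le2^{s/10}.$$

To list the restrictions, enumerate these sequences and decode each one. Keep the outputs that extend by the identity to automorphisms with the required closed set, and remove duplicates. $\square$

## C Proof of Lemma 4.2

**Initial summary.** Cells and classes are singletons, and bijections between equally colored vertices are admissible. Take $\omega=\min(r_0,\lfloor\log k\rfloor)$ copies of each vertex. Color $((u,i),(v,j))$ by $(\chi_X(u,v),i,j)$, and pass to the coherent refinement. Distances within fibers are at least $r\omega\ge r_0$, and (S1)–(S3) hold.

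While there is a loose piece of size at most $L$, we collapse all bundles whose pieces have the smallest such size $h$.

**The collapse.** A piece $K$ is a union of cells. Indeed, let $u\in K$ lie in a cell with $a$ classes and $\omega$ copies. The valency between copies of one class is 1, so $K$ contains them all and $h\ge\omega$. Every $x$ in that cell has $\operatorname{val}(x,u)\le a\le\omega\le h$, and so lies in $K$. We use the same letter for a piece and the part of $V$ that it represents.

Each bundle becomes a new cell. Each of its strands consisting of first copies $(Q,1)$ gives a new class, the union of those $Q$. There are at most $h$ new classes in the cell, and we take $2h\ge r_0$ copies of each. The cell now has at most $2h^2$ vertices, so $|Y|$ decreases.

We color the new graph as follows, keeping the three kinds of pairs distinct, and then refine it to a coherent graph.

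- Pairs of surviving vertices keep their colors.
- Pairs within a new cell record the copy indices and whether the classes agree.
- Other pairs record the copy indices, which endpoints are new, and the old color between first copies of constituent classes. This is well defined by Lemma 3.3(b).

This gives (S1). By coherence, the old color of $(x,(Q,i))$ is determined by $i$ and the color of $(x,(Q,1))$. So if a removed vertex distinguished two surviving vertices, all $2h$ copies of its new class distinguish them. Two new vertices of one fiber are distinguished by the copies of their classes. Hence the new graph is $r_0$-separated.

Let $\varphi$ be a bijection between the classes of two new cells. A *piece map over $\varphi$* is a bijection between pieces of these cells that induces an isomorphism of the old colored subgraphs of $Y$, is admissible on each old cell, and moves new classes by $\varphi$. A bijection between new cells is admissible if it preserves $\chi_X$ and consists of piece maps over one $\varphi$. Then (S2) holds. By Lemma 3.3(c), preserving the colors between different pieces is a condition on $\varphi$ alone.

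**Types of a piece.** Let $H_K$ be the group of automorphisms of the old subgraph $Y[K]$ that preserve the new classes. By Lemma 3.3(b), they extend by the identity to automorphisms of $Y$. Since $h$ is minimal, Theorem 3.4 applies with $M_0=K$ and $s=h$. It lists $H_K$ and shows $|H_K|\le2^{h/10}$.

Let $N_K$ be the group of piece maps $K\to K$ over the identity. Call its orbits on assignments the *types* of $K$. By the old (S3), their number satisfies

$$M\ge2^h/|H_K|\ge2^{9h/10}>T:=12h^2.$$

A piece map $K\to K$ over $\varphi\ne\mathrm{id}$ fixes at most half of these types. To see this, choose a class $Q$ with $\varphi(Q)\ne Q$. A fixed type has equal histograms of values on $K\cap Q$ and $K\cap\varphi(Q)$.

For any $g\in N_K$, at most a fraction $1/k$ of the assignments fixed by $g$ have equal histograms. Indeed, once all cycles except one in $K\cap Q$ have values, at most one value works for that cycle. Burnside's lemma, applied to the invariant set of assignments with equal histograms, gives the same bound for types.

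**Verifying (S3).** Two pieces of a new cell $U$ have the same *sort* if a piece map over the identity joins them. The group $N_U$ is a product of wreath products $N_K\wr S_t$, one for each sort of $t$ pieces. A type of $U$ therefore consists of a multiset of $t$ piece types for each sort. One sort has

$$\binom{M+t-1}{t}\ge2^{\min(t,T)}$$

such multisets. The bundle has at least $16h^3\ge T$ pieces, so the numbers $\min(t,T)$ sum to at least $T$. Thus $U$ has at least $2^T\ge2^{|\bar U|}$ types.

An admissible permutation over $\varphi\ne\mathrm{id}$ permutes the sorts. If it preserves a sort, it acts on the $M$ piece types with $c\le3M/4$ cycles. A fixed multiset is determined by its total multiplicity on each cycle. The fraction of fixed multisets is therefore at most

$$\prod_{i=0}^{t-1}\frac{c+i}{M+i}\le(7/8)^{\min(t,T)}.$$

On a cycle of $\ell\ge2$ sorts, the fixed fraction is at most $\binom{M+t-1}{t}^{-\ell/2}$, which gives the same bound per sort. In total the fixed fraction is at most $(7/8)^T\le2^{-2h^2}\le2^{-|\bar U|}$. This proves (S3).

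**Computing and sampling lifts.** For $\kappa\in\{1,k\}$, let $Z_U(\varphi)$ be the sum of $\kappa^{c(g)}$ over the admissible permutations of $U$ over $\varphi$. Define $Z_K(\varphi)$ likewise for pieces. We maintain routines that find a map over a given $\varphi$ if one exists, evaluate these sums, and sample their terms. The case $\kappa=1$ supplies group orders and uniformly random maps.

A cell with $|\bar U|\le L$ and $a$ classes has at most $a!\le2^{a^2}\le2^L$ class bijections to another cell. For such cells we tabulate all answers. Every old cell inside a collapsed piece is of this kind.

For two pieces and a given $\varphi$, the compatible isomorphisms $Y[K]\to Y[K']$ form an empty set or a coset of $H_K$. One of them can be found in time $2^{O(h)}$, since graph isomorphism is solvable in quasipolynomial time [4]. We list the coset and apply the tables and the cycle rule to each element. This gives all routines for pieces.

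An admissible map between new cells over $\varphi$ exists exactly when $\varphi$ preserves the colors between pieces and piece maps over $\varphi$ match the sorts bijectively, with equal cardinalities.

To evaluate $Z_U(\varphi)$, apply the cycle rule to each cycle of $\ell$ sorts. It remains to sum over the maps of one sort of $t$ pieces to itself, over $\theta=\varphi^\ell$. Splitting by the length $j$ of the cycle through the first piece gives Pólya's recurrence

$$B(0)=1,\qquad B(t)=\sum_{j=1}^t\frac{(t-1)!}{(t-j)!}\,|N_K|^{j-1}\,Z_K(\theta^j)\,B(t-j).$$

All these sums have nonnegative terms, so we sample by choosing terms in proportion to their weights. The cycle rule makes one recursive sampling call per block, so the total number of calls is polynomial. One more application of the cycle rule, to the cells of the final summary, computes $W(\gamma)$ and samples a lift.

There are at most $r_0n$ collapses, $2^L$ is polynomial in $n$, and every sum is at most $n!\,k^n$. All running times are therefore polynomial in $n$ and $\log k$. $\square$
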